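# Coding Theorems for the Prediction Errors of Universal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's theorem bounds the total expected error of the universal prior $M$ in every computable environment $\mu$, but it does not say when the errors occur. The first part of this paper determines the error of each single prediction. Consider any universal enumerable semimeasure, normalized or not, and any environment with persistent noise, such as a fair coin. Then the expected error at time $t$ is, within constant factors, the probability that a universal machine prints exactly $t-1$ symbols in an unbounded run. This can be far larger than $2^{-K(t)}$. The second part shows that the excess can be removed without losing dominance. We construct an approximable measure $\xi\ge M$ whose error after a history $x$, weighted by the probability of $x$, is $O(2^{-K(x)})$ in every computable environment. Its expected error at time $t$ is $O(2^{-K(t)})$, which is optimal. The construction rests on a general coding theorem for convex constraints.

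## 1 Introduction

A sequence $\omega_1\omega_2\ldots$ is drawn from an unknown computable measure $\mu$, and we wish to estimate the distribution of each symbol from its predecessors. Solomonoff [Sol78] proved that his universal prior $M$ does this with total expected error $O(K(\mu))$. Someone who needs the $t$-th prediction, however, is concerned with a single term of this series. A bound on the sum says almost nothing about that term.

Hutter [Hut05] draws attention to this gap. He observes that convergence in mean sum gives no information about the times of the deviations. He also points out that the rate $o(1/t)$ asserted in [LV97, Thm. 5.2.1] does not follow from summability. In the same paper he classifies the computability classes that contain universal priors. What distinguishes $M$ in this classification is that it is enumerable and also dominates all enumerable semimeasures. We show that the two topics are connected: this property of $M$ decides when its errors occur.

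The closest earlier result concerns deterministic environments. On a computable sequence, $M$ gives a wrong $t$-th symbol a probability of order $2^{-K(t)}$ [Hut07]. For stochastic environments there are bounds on the sum of future errors [CHS07], and Miyabe has studied the convergence of computable predictors [Miy19]. On individual Martin-Löf random sequences, universal mixtures can fail to converge [HM07, LH15]. Predictors that do converge on them are constructed in [HM07, Mil20], without dominance over $M$. We know of no earlier determination of the single-step error of $M$ for a stochastic source, even a fair coin.

Our first contribution is such a determination. The answer is not $2^{-K(t)}$ but a larger quantity $m^E(t)$, which is Schmidhuber's universal cumulatively enumerable distribution [Sch02] on the integers. In noisy environments the same answer holds for squared, Hellinger and relative entropy error, and for the probability of a fixed deviation. It holds for every universal enumerable semimeasure, mixture or not, and Solomonoff's normalization does not change it.

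Our second contribution is a different way of raising $M$ to a measure. The resulting approximable measure $\xi\ge M$ satisfies
$$\mu(x)\cdot\big(\text{error of }\xi\text{ after }x\big)\;\le\; c\,K(\mu)\,2^{-K(x|\mu^*)}$$
for all computable $\mu$ and all histories $x$, with a single constant $c$. Here $\mu^*$ is a shortest description of $\mu$. Summing over $x$ returns Solomonoff's bound. Summing over the histories of one length gives the optimal rate $2^{-K(t)}$. Together, the two contributions add rates of convergence to Hutter's classification.

**Contents.** Section 2 defines the priors and their errors. Section 3 introduces $m^E$. Section 4 states the result for enumerable priors, and Section 5 proves it. Section 6 states the result on optimal priors. Section 7 proves the coding theorem for convex constraints, and Section 8 applies it. Section 9 concludes.

**Notation.** The alphabet $\mathcal X$ is finite and has at least two symbols. We write $\ell(x)$ for the length of a string, $\varnothing$ for the empty string, $x\preceq y$ if $x$ is a prefix of $y$, and $\omega_{<t}=\omega_{1:t-1}$. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Hidden constants may depend on the prior and the environment, but not on $t$ or $x$.

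As in [Hut05], a real function is *approximable* if it is the pointwise limit of a recursive sequence of rational functions. It is *enumerable* if this sequence can be chosen nondecreasing, and *estimable* if it can be computed to any prescribed precision.

## 2 Universal Priors and Prediction Errors

A *semimeasure* is a function $\rho:\mathcal X^*\to[0,1]$ with $\rho(x)\ge\sum_a\rho(xa)$. It is a *measure* if equality holds and $\rho(\varnothing)=1$. It *dominates* $\nu$ if $\rho\gtrsim\nu$. A *universal semimeasure* is an enumerable semimeasure that dominates all enumerable semimeasures.

The standard example [ZL70] is $M(x)$, the probability that the output of a universal monotone machine $U$ on fair coin flips begins with $x$. As usual, $U$ simulates each monotone machine after reading a fixed prefix.

A positive semimeasure gives two predictors:
$$\rho(a|x)=\frac{\rho(xa)}{\rho(x)},\qquad \rho_{norm}(a|x)=\frac{\rho(xa)}{\sum_b\rho(xb)}.$$
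An *environment* is an estimable measure $\mu$. Probability and expectation under $\mu$ are denoted by $\mathbf P$ and $\mathbf E$.

**Definition 1 (Prediction errors).** *For a probability vector $p$ and a vector $u\ge0$ with $\sum_a u_a\le1$, let*
$$s(p,u)=\sum_a(p_a-u_a)^2,\qquad h(p,u)=\sum_a(\sqrt{p_a}-\sqrt{u_a})^2,\qquad d(p,u)=\sum_a p_a\ln\frac{p_a}{u_a}.$$
*For a predictor $\rho$ and $\mu(x)>0$, put $d^\rho(x)=d(\mu(\cdot|x),\rho(\cdot|x))$ and $d_t=d^\rho(\omega_{<t})$. Define $s_t$ and $h_t$ in the same way.*

We have
$$s\le 4h\le 4d.\tag{1}$$
The first inequality uses $\sqrt{p_a}+\sqrt{u_a}\le2$. The second is proved in [Hut05, Sec. 7]. Normalizing a predictor can only decrease $d$.

Let $K$ be prefix complexity and $m(x)=2^{-K(x)}$. We use three standard facts [LV97, DH10].

- *Coding theorem.* Every nonnegative, enumerable, summable function is $\lesssim m$. In particular, $m(t)\gtrsim t^{-2}$ and $\sum_{\ell(x)=t-1}m(x)\lesssim m(t)$.
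- *Symmetry of information.* $K(i,x)=K(i)+K(x|i,K(i))+O(1)$.
- *Integral tests.* A nonnegative lower semicomputable function on $\mathcal X^\infty$ with finite $\mu$-expectation is finite on every $\mu$-Martin-Löf random sequence.

For an environment $\mu$, let $i$ be an index of least complexity among the programs that estimate $\mu$. We put $K(\mu)=K(i)$ and $\mu^*=(i,K(i))$.

## 3 Two Universal Distributions on Time

The distribution $m$ is the largest one whose individual values are enumerable. A larger distribution results if we enumerate cumulative values instead. The next definition is Schmidhuber's notion [Sch02], specialized to the integers.

**Definition 2 (Cumulative enumerability).** *A function $P$ on $\{1,2,\ldots\}$ is cumulatively enumerable if $P(t)=B(t-1)-B(t)$ for some nonincreasing enumerable $B:\{0,1,\ldots\}\to[0,\infty)$.*

The function $B$ need not tend to zero.

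Take an effective list of all enumerable functions with values in $[0,1]$, and replace each function $B$ by $t\mapsto\sup_{u\ge t}B(u)$. This gives an effective list $A_1,A_2,\ldots$ of all the nonincreasing ones. For the rest of the paper, fix
$$A(t)=\sum_{i\ge1}2^{-i-1}A_i(t)\le\tfrac12,\qquad m^E(t)=A(t-1)-A(t).\tag{2}$$

**Lemma 3 (Properties of $m^E$).**

i) *Every cumulatively enumerable $P$ satisfies $P\lesssim m^E$. In particular, $m\lesssim m^E$.*

ii) *$m^E(t)$ has the order of the probability that the entire output of $U$ has length $t-1$.*

iii) *There are infinitely many $t$ at which $m(t)\lesssim 1/t$ and $m^E(t)\gtrsim 1/\log^2t$.*

**Proof.** **(i)** A positive multiple of $B$ occurs among the $A_i$, and every $A_i$ contributes nonnegatively to $m^E$. For $P=m$, take $B(t)=\sum_{u>t}m(u)$.

**(ii)** The probability that $U$ prints at least $t$ symbols is enumerable and nonincreasing, so (i) gives one direction. For the other, consider a machine that reads its input as a real $u\in[0,1]$ and prints its $t$-th symbol once it has verified $u<A(t)$. It prints exactly $t-1$ symbols with probability at least $m^E(t)$, and $U$ simulates it.

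**(iii)** Let $\Omega\in(0,1)$ be Chaitin's number. It is enumerable, and its first $k$ bits have complexity at least $k-O(1)$ [DH10]. Put $t_k=2^k+\lfloor2^k\Omega\rfloor$. Then $m(t_k)\lesssim2^{-k}$. The function $B(t)=\sum_{k:\,t_k>t}\frac1{k(k+1)}$ is enumerable and nonincreasing, so $m^E(t_k)\gtrsim k^{-2}$ by (i). $\Box$

## 4 Instantaneous Convergence of Enumerable Priors

We first specify the environments in which randomness keeps recurring.

**Definition 4 (Noisy environments).** *An environment $\mu$ is noisy if there are an integer $r\ge1$ and a rational $\gamma>0$ with the following property. Every $x$ with $\mu(x)>0$ has an extension $ya$ of length $\ell(x)+r$, where $a\in\mathcal X$, such that*
$$\mu(ya)>\gamma\mu(x)\qquad\text{and}\qquad\mu(ya)<(1-\gamma)\mu(y).$$

Every environment whose conditional probabilities are bounded away from $1$ is noisy. This includes all computable i.i.d. sources that are not deterministic. Computable irreducible aperiodic Markov chains with at least two states are noisy as well.

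**Theorem 5 (The error at time $t$).** *Let $\mu$ be an environment.*

i) *If a positive enumerable semimeasure $\rho$ dominates $\mu$, then $\mathbf E[d_t]\lesssim m^E(t)$ for both $\rho$ and $\rho_{norm}$.*

ii) *For the predictor $M$, we have $\mathbf E[d_t]\asymp m^E(t)$.*

iii) *Let $\mu$ be noisy, let $\rho$ be any universal semimeasure, and fix a sufficiently small $\eta>0$. Then for both $\rho$ and $\rho_{norm}$, and for all sufficiently large $t$,*
$$\mathbf P[s_t>\eta]\;\asymp\;\mathbf E[s_t]\;\asymp\;\mathbf E[h_t]\;\asymp\;\mathbf E[d_t]\;\asymp\;m^E(t).$$

Part (iii) is the main statement. The lower bound in (ii) comes from the mass that $M$ loses at each step, and one might expect normalization to repair this. Part (iii) shows that it does not.

The invariance in (iii) is not automatic. Two universal semimeasures agree within a constant factor, but a constant factor can change a conditional probability completely. Their expected errors nevertheless have the same order at every large time.

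The proof gives more for a binary fair coin. Fix any $\varepsilon\in(0,\frac12)$. With probability of order $m^E(t)$, the predictor assigns at most $\varepsilon$ to one of the two outcomes of toss $t$.

By Lemma 3(iii), the expected squared error on a fair coin is not $O(1/t)$, whichever universal semimeasure is used. So the rate $o(1/t)$ questioned in [Hut05] is false. The error is not $O(2^{-K(t)})$ either: it is $\gtrsim1/\log^2t$ at some times whose binary expansions are incompressible.

## 5 Proof of Theorem 5

**(i)** Choose a rational $w>0$ with $\rho\ge w\mu$, and put
$$B(t)=\sum_{\ell(x)=t,\ \mu(x)>0}\mu(x)\ln\frac{\rho(x)}{w\mu(x)}.$$
Each summand is nonnegative. It is also enumerable: output $0$ until $\mu(x)>0$ is verified, and then use lower approximations to $\rho(x)$. By the chain rule,
$$B(t-1)-B(t)=\mathbf E[d_t]\ge0.$$
Lemma 3(i) gives the claim for $\rho$, and hence for $\rho_{norm}$.

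**(ii)** Consider a machine that reads its odd input bits as a real $u$ and runs $U$ on the even bits. It withholds the $t$-th output symbol until $u<A(t)$ is verified. For $\ell(x)=t-1$, the probability that its entire output is $x$ is at least
$$M(x)A(t-1)-\sum_aM(xa)A(t)\;\ge\; M(x)\,m^E(t).$$
Since $U$ simulates this machine, $M(x)-\sum_aM(xa)\gtrsim M(x)m^E(t)$. By Jensen's inequality,
$$d^M(x)\;\ge\;-\ln\sum_aM(a|x)\;\ge\;1-\sum_aM(a|x)\;\gtrsim\; m^E(t).$$
Together with (i), this proves (ii).

**(iii)** By (i), (1) and Markov's inequality, it suffices to show $\mathbf P[s_t>\eta]\gtrsim m^E(t)$.

The idea is to enumerate a semimeasure whose mass waits at a frontier of strings. From each frontier string, some mass is sent ahead along a single continuation. The prior $\rho$ must dominate this mass, so it predicts well only if it also puts weight on the competing continuations. If it does so at too many strings, we move our mass away from those continuations, and the weight that $\rho$ put there is lost. This can happen only finitely often. Afterwards we can keep mass of about $m^E(t)$ waiting at each time $t$.

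Advancing mass in lexicographic order is an idea from [HM07]. Making an enumerating opponent waste its weight is a familiar game technique in algorithmic information theory; see [Gác83].

**Preparation.** Let $r,\gamma$ be as in Definition 4. Given $x$, search for an extension satisfying the two inequalities there, and call the first one found $x^+$. The search halts exactly when $\mu(x)>0$. The *exits* of $x$ are the strings that branch off the path from $x$ to $x^+$:
$$E(x)=\{yb:\ x\preceq y\prec x^+,\ b\in\mathcal X,\ yb\not\preceq x^+\}.$$
They form a prefix-free set and are incomparable with $x^+$. Write $\rho(E(x))=\sum_{z\in E(x)}\rho(z)$.

We have $\gamma\mu(x)<\mu(x^+)<(1-\gamma)\mu(x)$. So every extension of $x$ by $r$ symbols has measure at most $(1-\gamma)\mu(x)$, and therefore
$$\mu(x)\le(1-\gamma)^{\lfloor\ell(x)/r\rfloor}\quad\text{for all }x.\tag{3}$$

**Construction.** Fix $k\ge1$ and $j\in\{0,\ldots,r-1\}$. We maintain a finite prefix-free set $F$, the *frontier*. Each $x\in F$ has a *mass* $q(x)=c(x)\mu(x)$, where the *density* $c(x)$ is a positive estimable real. The masses sum to $1$. Some members of $F$ are *marked*. The *rank* of $x\in F$ is the total mass of the unmarked members of $F$ that precede $x$ lexicographically.

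Initially $F=\mathcal X^j$, all densities are $1$, and nothing is marked. At stage $n$ we perform three steps in order. The first two apply only to strings $x$ for which $x^+$ is found within $n$ steps.

1. *Mark* every unmarked $x\in F$ for which $\rho(E(x))>2^{-k}q(x)$ is verified.
2. *Release* every unmarked $x\in F$ for which $\operatorname{rank}(x)<A(\ell(x)+r)$ is verified. That is, replace $x$ by all its extensions of length $\ell(x)+r$, unmarked and with density $c(x)$.
3. If the total marked mass is verified to exceed $\frac12$, *squeeze*. That is, replace every marked $x$ by the single unmarked string $x^+$, with mass $q(x)$.

An inequality is *verified* at stage $n$ if it follows from the $n$-th lower approximations to $\rho$ and $A$, together with $2^{-n}$-approximations to the mass or sum of masses involved. All frontier strings have length congruent to $j$ modulo $r$.

To a frontier $F$ we associate the semimeasure
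$$\nu_F(y)=\sum_{x\in F:\ y\preceq x}q(x)\;+\sum_{x\in F:\ \mu(x)>0,\ x\prec y\preceq x^+}\gamma\,q(x).$$
It is enumerable, uniformly in the stage.

Releasing or squeezing $x$ changes $\nu_F$ only on proper extensions of $x$. In both cases $x^+$ receives mass at least $\gamma q(x)$, so the values on the path to $x^+$ do not decrease. All other proper extensions of $x$ had value zero. Thus $\nu_F$ is nondecreasing in time. Its limit $\nu_{k,j}$ is an enumerable semimeasure, uniformly in $k$ and $j$.

The sum $\sum_{k,j}\nu_{k,j}/(rk(k+1))$ is then an enumerable semimeasure too. Hence there is $w>0$ such that
$$\rho\ge\frac{w}{k(k+1)}\,\nu_{k,j}\quad\text{for all }k,j.\tag{4}$$
Given $\varepsilon>0$, we now fix $k$ so large that
$$2^{-k}k(k+1)\le\varepsilon w\gamma.\tag{5}$$
We also fix $j$.

**There are finitely many squeezes.** After $x$ is squeezed, its exits are incomparable with every member of the frontier. This remains true, because later frontier strings extend earlier ones. So the exit sets of all strings ever squeezed are disjoint, and their union is prefix-free. Its total $\rho$-weight is at most $1$. Each squeeze adds more than $2^{-k}/2$ to this weight. Hence there are at most $2^{k+1}$ squeezes.

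**The final phase.** Let $F_0$ be the frontier just after the last squeeze, or the initial frontier if there is no squeeze. Let $\tilde\mu$ be the probability measure that has $\mu$-density $c(x)$ on the cylinder of each $x\in F_0$ and vanishes elsewhere. Then $\tilde\mu\le C\mu$ for some constant $C$, so $\tilde\mu$ has no atoms, by (3). From now on every frontier string has mass $q(x)=\tilde\mu(x)$.

Let $G$ be the union of the cylinders of the strings marked in this phase. Marks are now permanent, and no further squeeze occurs, so $\tilde\mu(G)\le\frac12$. Define
$$R(\omega)=\tilde\mu\{\omega'\notin G:\ \omega'\text{ precedes }\omega\text{ lexicographically}\}.$$
Define $R(x)$ in the same way, using the sequences that precede the whole cylinder of $x$. For $x\prec\omega$ we have
$$R(x)\le R(\omega)\le R(x)+\tilde\mu(x).\tag{6}$$
In this phase the rank of a frontier string $x$ is always at least $R(x)$. If $x$ stays in the frontier forever, its rank decreases to $R(x)$.

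Since $\tilde\mu$ has no atoms, $R$ maps the restriction of $\tilde\mu$ to the complement of $G$ to Lebesgue measure on $[0,1-\tilde\mu(G)]$. By (2), this interval contains all values of $A$.

**The mass waiting at time $t$.** Let $t\equiv j\pmod r$ be so large that no member of $F_0$ is longer than $t-r$. Put $p_t=\max_{\ell(x)=t-r}\tilde\mu(x)$. Consider the sequences $\omega\notin G$ all of whose prefixes have positive $\tilde\mu$-measure and which satisfy
$$A(t)+p_t<R(\omega)<A(t-1).\tag{7}$$
They form a set of $\tilde\mu$-measure at least $m^E(t)-p_t$.

Such an $\omega$ has a prefix in $F_0$, and none of its prefixes is marked in the final phase. Suppose that a prefix $x$ with $\ell(x)<t-r$ is in the frontier. Then
$$R(x)\le R(\omega)<A(t-1)\le A(\ell(x)+r).$$
If $x$ stayed forever, the condition of step 2 would eventually be verified. So $x$ is released.

By induction, $x=\omega_{1:t-r}$ belongs to the frontier at some stage of the final phase. By (6) and (7), its rank always exceeds $A(t)$. It therefore stays in the frontier forever, unmarked.

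Let $Z_t$ be the set of strings $\omega_{1:t-r}$ obtained in this way. By (3), $p_t$ decreases exponentially, while $m^E(t)\gtrsim t^{-2}$. So for large $t$,
$$\sum_{x\in Z_t}\mu(x)\;\ge\;\frac{m^E(t)-p_t}{C}\;\ge\;\frac{m^E(t)}{2C}.\tag{8}$$

**Waiting mass causes errors.** Let $x\in Z_t$. Since $x$ is never marked, $\rho(E(x))\le2^{-k}q(x)$. Also $\nu_{k,j}(x^+)\ge\gamma q(x)$. With (4) and (5), this gives
$$\rho(E(x))\le\varepsilon\,\rho(x^+).$$
Write $x^+=ya$, so that $\ell(y)=t-1$. The strings $yb$ with $b\ne a$ are exits of $x$. Hence
$$\sum_{b\ne a}\rho(b|y)\le\sum_{b\ne a}\rho_{norm}(b|y)\le\varepsilon,\qquad\text{whereas}\qquad\sum_{b\ne a}\mu(b|y)>\gamma.$$
Take $\varepsilon=\gamma/2$. By Cauchy–Schwarz, both predictors have squared error greater than $\gamma^2/(4|\mathcal X|)$ at $y$.

Distinct $x\in Z_t$ give distinct $y$, and $\mu(y)>\gamma\mu(x)$. So for $\eta\le\gamma^2/(4|\mathcal X|)$, inequality (8) yields
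$$\mathbf P[s_t>\eta]\ge\frac{\gamma}{2C}\,m^E(t).$$
Applying this to each of the $r$ residues $j$ covers all large $t$. $\Box$

## 6 A Universal Prior with Optimal Errors

The lower bound of Theorem 5(iii) uses two properties of $\rho$: it is enumerable, and it dominates all enumerable semimeasures. We now show that the excess of $m^E$ over $m$ can be removed if either property is relaxed. In both cases the error can be bounded at each individual history.

**Theorem 6 (The error at history $x$).**

i) *There are an approximable measure $\xi\ge M$ and a constant $c$ such that, for every environment $\mu$ and every $x$ with $\mu(x)>0$,*
$$\mu(x)\,d^\xi(x)\;\le\;c\,K(\mu)\,2^{-K(x|\mu^*)}.\tag{9}$$
*In particular, in every environment,*
$$\mu(x)\,d^\xi(x)\lesssim m(x)\qquad\text{and}\qquad\mathbf E[d_t]\lesssim m(t).\tag{10}$$

ii) *There is an enumerable semimeasure $W$ that dominates all environments and whose normalization $W_{norm}$ satisfies (10) in place of $\xi$.*

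iii) *If a semimeasure dominates $M$, then its error satisfies $\mathbf E[d_t]\gtrsim m(t)$ in every deterministic environment.*

iv) *For every positive semimeasure there is a noisy environment in which $\mathbf E[d_t]$ is not $o(m(t))$.*

Part (i) is the main statement. Since $\xi\ge M$, the cumulative logarithmic loss of $\xi$ is at most that of $M$ on every string. So $\xi$ keeps every guarantee that is derived from the dominance of $M$, with the same constants.

The semimeasure in (ii) is a version of the mixture of quasimeasures in [HM07]. Part (iii) is the argument of [Hut07]. Parts (iii) and (iv) assume no computability of the predictor.

**Table 7 (Best instantaneous rates).** *Each entry is the best bound on $\mathbf E[d_t]$, valid in all environments, that a normalized predictor can achieve. The row gives the computability of the prior, and the column gives the class it must dominate.*

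| Prior | Estimable measures | Enumerable semimeasures |
|---|---|---|
| estimable | no such prior | no such prior |
| enumerable | $2^{-K(t)}$ | $m^E(t)$ |
| approximable | $2^{-K(t)}$ | $2^{-K(t)}$ |

The first row is [Hut05, Thm. 4(iii)]. The rates in the right column have matching lower bounds at every large $t$, by Theorems 5(iii) and 6(iii). The rates in the left column cannot be improved to $o(2^{-K(t)})$, by Theorem 6(iv).

Because (10) holds at each history, it can also be summed along one sequence. Hutter [Hut05, Thm. 11] bounds the expectations of two series, one for convergence in difference and one for convergence in ratio. For $\xi$, both series are finite on each random sequence.

**Corollary 8 (Individual sequences).** *For every environment $\mu$ and every $\mu$-Martin-Löf random $\omega$, the predictor $\xi$ satisfies*
$$\sum_t d_t<\infty\qquad\text{and}\qquad\sum_t\Bigg(\sqrt{\frac{\xi(\omega_t|\omega_{<t})}{\mu(\omega_t|\omega_{<t})}}-1\Bigg)^2<\infty.$$

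**Proof.** Gács' test $T(\omega)=\sum_{x\prec\omega}m(x)/\mu(x)$ [Gác80] is lower semicomputable and has expectation at most $1$. Hence $T(\omega)<\infty$. By (10), the first series is $\lesssim T(\omega)$. So is the second, because (1) and (10) give
$$\mu(xa)\Big(\sqrt{\xi(a|x)/\mu(a|x)}-1\Big)^2\le\mu(x)d^\xi(x)\lesssim m(x)\lesssim m(xa).\qquad\Box$$

## 7 A Coding Theorem for Convex Constraints

The weighted errors $\mu(x)d^M(x)$ are summable. If they were also enumerable, the coding theorem would bound them by $m(x)$. They are not, since they can fall as well as rise while $M$ is being enumerated. The next lemma shows that convexity can take the place of enumerability, provided we are free to choose another solution of the same constraints.

A subset of $[0,1]^{\mathbb N}$ is *effectively closed* if its complement is the union of a recursively enumerable family of basic open sets. Functions $f_j$ on this cube are *uniformly lower semicomputable* if the sets $\{f_j\le c\}$ are effectively closed, uniformly in $j$ and rational $c$. We use the convention $0\cdot\infty=0$.

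**Lemma 9 (Convex coding theorem).** *Let $V\subseteq[0,1]^{\mathbb N}$ be convex and effectively closed. Let $f_j:[0,1]^{\mathbb N}\to[0,\infty]$, $j\in\mathbb N$, be convex and uniformly lower semicomputable. Suppose that*
$$\sum_jf_j(v^*)^2<\infty\quad\text{for some }v^*\in V.$$
*Then there is an approximable $v\in V$ with $f_j(v)^2\lesssim m(j)$.*

No computability of $v^*$ is assumed. The proof maintains a candidate $v$ together with a budget $b_j$ for each $f_j$, and repairs violated constraints by orthogonal projection. This is the relaxation method of Agmon, Motzkin and Schoenberg [Agm54, MS54], and its convergence is shown by Opial's argument [Opi67]. The additional observation is that the projections never lower a budget. The budgets are therefore enumerable, while their squares remain summable.

**Proof.** Let $\mathcal H$ be the Hilbert space of pairs $z=(v,b)$ of real sequences with finite norm
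$$\|z\|^2=\sum_k2^{-k}v_k^2+\sum_jb_j^2.$$
It contains $z^*=(v^*,(f_j(v^*))_j)$.

**Cuts.** A *cut* is a half-space $\{(v,b)\in\mathcal H:\ p\cdot v+q\cdot b\ge c\}$, where $(p,q)\neq0$ is rational and finitely supported, $q\ge0$, $c$ is rational, and
$$p\cdot v+\sum_jq_jf_j(v)>c\quad\text{for all }v\in V.\tag{11}$$
Condition (11) says that two effectively open sets cover the cube: the complement of $V$, and the set where the inequality holds. By compactness, this is semidecidable. So there is a recursive list $H_1,H_2,\ldots$ of all cuts. Their intersection $C$ contains $z^*$.

We claim that every $(v,b)\in C$ satisfies $v\in V$ and $f_j(v)\le b_j$ for all $j$. Fix $j$. The set
$$D=\{(v',\beta):\ v'\in V,\ \beta\in\mathbb R,\ \beta\ge f_j(v')\}$$
is nonempty, convex, and closed in the product topology of $\mathbb R^{\mathbb N}\times\mathbb R$. Suppose that $(v,b_j)\notin D$. By the separation theorem, there are a finitely supported $p$ and a real $q_j$ with
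$$p\cdot v+q_jb_j<\inf_{(v',\beta)\in D}(p\cdot v'+q_j\beta).$$
Since $\beta$ can be arbitrarily large, $q_j\ge0$. The inequality survives a small change in the finitely many nonzero entries of $p$, because $V$ lies in the cube. It also survives a small increase of $q_j$, because $\beta\ge0$. So we may take $p$ and $q_j$ rational. Any rational $c$ strictly between the two sides then gives a cut that excludes $(v,b)$. This proves the claim.

**Algorithm.** Put $z_0=0$. For $n\ge1$, let $z_n$ be the orthogonal projection of $z_{n-1}$ onto the half-space farthest from it among $H_1,\ldots,H_n$. Break ties by the least index.

A projection onto a cut adds a nonnegative rational multiple of its normal vector $((2^kp_k)_k,q)$. Hence the points $z_n=(v^n,b^n)$ form a recursive sequence of finitely supported rational vectors. Since $q\ge0$, each $b^n_j$ is nonnegative and nondecreasing in $n$.

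**Convergence.** For every $z\in C$, the projection inequality gives
$$\|z_n-z\|^2+\|z_n-z_{n-1}\|^2\le\|z_{n-1}-z\|^2.\tag{12}$$
Taking $z=z^*$, we find that $\|z_n\|\le2\|z^*\|$ and $\|z_n-z_{n-1}\|\to0$.

For $n\ge i$, the distance from $z_{n-1}$ to $H_i$ is at most $\|z_n-z_{n-1}\|$. So every weak cluster point of $(z_n)$ lies in $C$.

Let $z$ and $z'$ be two weak cluster points. By (12), both $\|z_n-z\|$ and $\|z_n-z'\|$ converge. Subtracting their squares shows that $\langle z_n,z-z'\rangle$ converges. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$.

The bounded sequence $(z_n)$ therefore converges weakly, and in particular coordinatewise, to some $(v,b)\in C$. The limit $v$ is approximable. The function $j\mapsto b_j^2$ is enumerable and summable. By the claim and the coding theorem, $v\in V$ and $f_j(v)^2\le b_j^2\lesssim m(j)$. $\Box$

## 8 Proof of Theorem 6

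We begin with two preparations. The first replaces the environments by an effective list. The second compares relative entropy with the square of a convex function.

**An effective list.** Put $\varepsilon_x=(2|\mathcal X|)^{-2\ell(x)}$. Given an index $i$ and a string $x$, treat program $i$ as if it estimated a measure. Run it at increasing precision until it yields a rational lower bound $l>0$ for its value at $x$, and rational upper bounds $u_a>0$ for its values at $xa$, with
$$\sum_au_a\le(1+\varepsilon_x)\,l.$$
If this happens, put $\mu_i(a|x)=u_a/\sum_bu_b$.

Let $T_i$ be the set of strings $x$ such that the search succeeds at every prefix of $x$, including $x$ itself. Put $\mu_i(\varnothing)=1$. Put $\mu_i(xa)=\mu_i(x)\mu_i(a|x)$ if $x\in T_i$, and $\mu_i(xa)=0$ otherwise. Uniformly in $i$, the set $T_i$ is recursively enumerable and $\mu_i$ is an enumerable semimeasure. For $x\in T_i$, write $d_i^\rho(x)=d(\mu_i(\cdot|x),\rho(\cdot|x))$.

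Suppose that $i$ estimates the environment $\mu$, and let $\mu(x)>0$. Then $x\in T_i$ and $\mu(a|x)\le(1+\varepsilon_x)\mu_i(a|x)$. Multiplying these inequalities along $x$ gives $\mu(x)\le e^{16/15}\mu_i(x)\le3\mu_i(x)$. We claim that every positive measure $\rho$ satisfies
$$\mu(x)\,d^\rho(x)\le6\,\mu_i(x)\,d_i^\rho(x)+4\sqrt{\varepsilon_x}.\tag{13}$$
To see this, let $p,p',u$ be the conditional distributions of $\mu,\mu_i,\rho$ at $x$. Then $p'=(1-\alpha)p+\alpha q$ for some probability vector $q$, where $\alpha=\varepsilon_x/(1+\varepsilon_x)\le\frac12$. We have
$$\begin{aligned}(1-\alpha)d(p,u)+\alpha\, d(q,u)&=d(p',u)+(1-\alpha)d(p,p')+\alpha\, d(q,p')\\&\le d(p',u)+(1-\alpha)\ln\tfrac1{1-\alpha}+\alpha\ln\tfrac1\alpha\\&\le d(p',u)+2\sqrt\alpha.\end{aligned}$$
So $d(p,u)\le2d(p',u)+4\sqrt{\varepsilon_x}$, which gives (13). The function $\sqrt{\varepsilon_x}$ is recursive and summable, so it is $\lesssim m(x)$ with an absolute constant.

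**A convex function.** Let $\psi(y)=y^2-1-2\ln y$. Let $p$ be a positive probability vector, and let $u$ be a positive vector with $Z=\sum_au_a\le1$. Then
$$\sum_ap_a\,\psi\big(\sqrt{u_a/p_a}\big)=d(p,u)+Z-1.$$
Since $\ln Z\le Z-1\le0$, it follows that
$$d(p,u/Z)\;\le\;\sum_ap_a\,\psi\big(\sqrt{u_a/p_a}\big)\;\le\; d(p,u).\tag{14}$$
Define $\varphi(0)=\infty$, $\varphi(y)=\sqrt{\psi(y)}$ for $0<y\le1$, and $\varphi(y)=\sqrt2\,(y-1)$ for $y\ge1$. We have $\psi(1)=\psi'(1)=0$, and $2\le\psi''\le4$ on $[1,\infty)$. Therefore
$$\psi\le\varphi^2\le2\psi.\tag{15}$$

The function $\varphi$ is convex. On $(0,1)$, convexity means $2\psi\psi''\ge(\psi')^2$. With $\tau=y^2$, this reduces to $\ln \tau\le2(\tau-1)/(\tau+1)$. The two sides agree at $\tau=1$, and their difference has derivative $1/\tau-4/(\tau+1)^2\ge0$, so the inequality holds for $\tau\le1$. The two convex pieces of $\varphi$ meet at their common minimum $y=1$.

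**(i)** We describe a predictor by the square roots of its conditional probabilities. Index the coordinates of the cube by the nonempty strings, and let $V$ be the set of all $v$ such that
$$\sum_av_{xa}^2\le1\quad\text{and}\quad\prod_{t=1}^{\ell(x)}v_{x_{1:t}}\ge\sqrt{M(x)}\qquad\text{for all }x.\tag{16}$$
The set $V$ is convex, because the geometric mean is concave. It is effectively closed, because $M$ is enumerable. It contains the point $v^*_{xa}=\sqrt{M(a|x)}$.

For $x\in T_i$, define
$$f_{i,x}(v)=\Bigg[\frac{m(i)}{K(i)}\;\mu_i(x)\sum_a\mu_i(a|x)\;\varphi\bigg(\frac{v_{xa}}{\sqrt{\mu_i(a|x)}}\bigg)^2\Bigg]^{1/2}.$$
For $x\notin T_i$, put $f_{i,x}=0$. Each $f_{i,x}$ is a weighted Euclidean norm of nonnegative convex functions, so it is convex. The family is uniformly lower semicomputable, because $T_i$ is recursively enumerable and $m(i)/K(i)$ is enumerable.

We check the summability hypothesis of Lemma 9. Since $\sum_im(i)\mu_i$ is an enumerable semimeasure, there is $w>0$ with $M\ge w\,m(i)\mu_i$ for all $i$. Let $T\subseteq T_i$ be finite, nonempty and closed under prefixes. Let $\partial T$ consist of the strings $xa\notin T$ with $x\in T$. The values of $\mu_i$ on $\partial T$ sum to $1$, and the chain rule gives
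$$\sum_{x\in T}\mu_i(x)\,d_i^M(x)=\sum_{z\in\partial T}\mu_i(z)\ln\frac{\mu_i(z)}{M(z)}\le\ln\frac1{w\,m(i)}\le c_1K(i),$$
where $c_1$ is an absolute constant. The terms on the left are nonnegative, so the same bound holds for the sum over all of $T_i$. By (14) and (15),
$$\sum_{i,x}f_{i,x}(v^*)^2\le\sum_i\frac{m(i)}{K(i)}\cdot2c_1K(i)\le2c_1.$$

Lemma 9 now gives an approximable $v\in V$ and a constant $c_2$ with $f_{i,x}(v)^2\le c_2\,2^{-K(i,x)}$ for all $i$ and $x$. All coordinates of $v$ are positive, by (16). Define the measure $\xi$ by
$$\xi(a|x)=\frac{v_{xa}^2}{\sum_bv_{xb}^2}.$$
It is approximable, and (16) gives $\xi\ge M$. For $x\in T_i$, (14) and (15) yield
$$\mu_i(x)\,d_i^\xi(x)\;\le\;\frac{K(i)}{m(i)}\,f_{i,x}(v)^2\;\le\; c_2\,K(i)\,2^{K(i)-K(i,x)}.$$
Let $i$ be the index that defines $K(\mu)$ and $\mu^*$. Insert the last bound into (13), and apply symmetry of information. The additive term in (13) is absorbed, since $K(x|\mu^*)\le K(x)+O(1)$. This proves (9).

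The first bound in (10) follows from $K(x)\le K(\mu)+K(x|\mu^*)+O(1)$. The second follows by summing over the strings of length $t-1$.

**(ii)** Let $W=\sum_{j\ge1}4^{-j}\mu_j$. This is an enumerable semimeasure that dominates every environment. Fix $i$ and $x\in T_i$. Then
$$W_{norm}(\cdot|x)=\sum_{j:\,x\in T_j}\pi_j\,\mu_j(\cdot|x),$$
where the weights $\pi_j$ are proportional to $4^{-j}\mu_j(x)$ and sum to $1$.

From $-\ln y\le1/y-1$ we get $\psi(y)\le(y-1)^2(1+2/y)$. Apply this with
$$y=\sqrt{W_{norm}(a|x)/\mu_i(a|x)}\ge\sqrt{\pi_i}.$$
Write $h_{ij}(x)=h(\mu_i(\cdot|x),\mu_j(\cdot|x))$. By (14) and the convexity of $h$ in its second argument,
$$d_i^{W_{norm}}(x)\;\le\;\frac3{\sqrt{\pi_i}}\sum_j\pi_j\,h_{ij}(x)\;\le\;3\sum_j\sqrt{\pi_j/\pi_i}\;h_{ij}(x).$$
With $\sigma_{ij}=\sqrt{\mu_i\mu_j}$, this becomes
$$\mu_i(x)\,d_i^{W_{norm}}(x)\le3\sum_{j:\,x\in T_i\cap T_j}2^{i-j}\,\sigma_{ij}(x)\,h_{ij}(x).\tag{17}$$
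The right side is enumerable in $x$.

By Cauchy–Schwarz, $\sigma_{ij}$ is a semimeasure. For $x\in T_i\cap T_j$,
$$\sigma_{ij}(x)h_{ij}(x)=2\Big(\sigma_{ij}(x)-\sum_a\sigma_{ij}(xa)\Big).$$
These terms sum to at most $2$ over $x$. (This use of the geometric mean goes back to Vovk [Vov87].) So the right side of (17) is summable, and hence $\lesssim m(x)$. Now (13) gives (10).

**(iii)** Let $\mu$ be concentrated on the recursive sequence $\alpha$, and let $\rho$ dominate $M$. Then $\rho(x)\gtrsim m(x)$, because $x\mapsto\sum_{y\succeq x}m(y)$ is an enumerable semimeasure. For any $b\ne\alpha_t$,
$$d_t\ge1-\rho(\alpha_t|\alpha_{<t})\ge\rho(b|\alpha_{<t})\ge\rho(\alpha_{<t}b)\gtrsim m(\alpha_{<t}b)\gtrsim m(t).$$

**(iv)** We use a construction of Solovay; see [DH10]. If $t$ codes a pair $(p,n)$ such that the universal prefix machine halts on $p$ in exactly $n$ steps, put $g(t)=2^{-\ell(p)}$. Otherwise put $g(t)=0$. Then $g$ is recursive and $\sum_tg(t)\le1$. If $p$ is a shortest program for its output, then $K(t)\ge\ell(p)-O(1)$. So $g$ is not $o(m)$.

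Choose two symbols $0,1\in\mathcal X$. Let $\lambda$ be the fair coin on these symbols. Let $\lambda'$ produce them independently, with probability $\frac12+\frac14\sqrt{g(t)}$ for a $1$ at time $t$. Both environments are noisy.

The distance $h$ between their conditional distributions at time $t$ lies in $[g(t)/32,\ g(t)/4]$. Summing over the strings $x$ of length $t-1$, we obtain
$$\sum_x\sqrt{\lambda(x)\lambda'(x)}\ge\prod_{u<t}\Big(1-\frac{g(u)}8\Big)\ge\frac78.$$
By Cauchy–Schwarz, $\sum_x\min\{\lambda(x),\lambda'(x)\}\ge\frac12(\frac78)^2>\frac13$.

By the triangle inequality for $\sqrt h$, the errors $h_t$ of any predictor in the two environments add up to at least $g(t)/64$ at every binary history. By (1), the two values of $\mathbf E[d_t]$ therefore add up to at least $g(t)/192$. They cannot both be $o(m(t))$. $\Box$

## 9 Conclusions

We have determined when universal priors make their errors. In a noisy environment, every universal enumerable semimeasure errs at time $t$ with probability of order $m^E(t)$, whether or not it is normalized. This is a consequence of being enumerable and dominating all enumerable semimeasures at the same time. An approximable measure can dominate $M$ and attain the optimal rate $2^{-K(t)}$, and its errors obey a complexity bound at each individual history.

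Two questions remain. First, the constant in the lower bound of Theorem 5(iii), and the time from which it holds, come from a non-effective choice of the last squeeze. We have not determined how they depend on $K(\mu)$. Second, for environments that are neither deterministic nor noisy, we obtain only the upper bound $m^E(t)$ for $M_{norm}$, and the exact order is open.
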